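# Joint or Omic-Specific? Optimal Inference on an Outcome When the Latent Components Cannot Be Recovered

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative models such as GLM-PO2PLS split two omic datasets into joint and omic-specific latent components, and ask whether an outcome is related to the joint ones. We solve this problem, up to constant factors, in the regime where the components are so weak that the omic data alone cannot be told apart from noise. We prove that a finite list of products of cross-covariance matrices determines what can be learned about the latent structure, and we derive matching upper and lower minimax rates. Consider $N$ subjects and two datasets of $p$ features, with $d_x$ and $d_y$ components of unit strength. An association with the outcome can be detected if and only if $p=o(N^2)$. It can be attributed to the joint part if and only if $p=o(N^{1+1/(2\max(d_x,d_y))})$. The variance explained by the joint part can be estimated if and only if $p=o(N^{1+1/(2d_x+2d_y)})$. If joint and specific loadings are orthogonal, the attribution threshold is $N^{4/3}$ for any number of components. The rates are the same for continuous and binary outcomes. We also obtain the rates for designs in which one dataset is small, as in a study of Down syndrome.

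**Keywords:** Data integration; PLS methods; Weak factors; Minimax rates; Generalized linear models.

## 1. Introduction

A main reason to analyse two omic datasets together is to learn whether a disease is tied to the variation that they share. An association with each dataset does not show this. The disease may involve one process that is visible only in methylation and another that is visible only in glycomics.

Gu et al. [1] addressed this question with GLM-PO2PLS, which links an outcome to the joint components of the PO2PLS model [2]. Their study of Down syndrome has $N=85$ subjects, $p=450{,}981$ methylation sites and $q=10$ glycans. Two issues remain. First, the model assumes that the omic-specific components have no effect on the outcome, so its test is not designed to separate joint from specific effects. The authors list the extension as future work. Second, the asymptotic theory keeps $p$ and $q$ fixed. It does not say how many subjects are needed when the features far outnumber them.

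Joint and specific components are also used in JIVE [3], its supervised version [4], and SIFA [5]. High-dimensional theory for such models is organized around recovering the components. A component of variance $\lambda$ in unit noise separates from the noise eigenvalues when $\theta=\lambda\sqrt{N/p}$ exceeds one [6, 7]. Inference on weak factors [8] and recent tests for joint components [9] work above this threshold, and its analogue for several correlated views is now known [10]. Inference on latent regression coefficients has also been developed under structural assumptions on the loadings [11].

In linear regression, some questions can be answered with too few subjects to estimate the coefficients. Association can be detected, and explained variance estimated, when $N\gg\sqrt p$ and the covariance of the features is known [12, 13]. Kong and Valiant [14] treated unknown covariance with a sublinear sample size whose exponent depends on the accuracy, and gave lower bounds of the same form. Fan et al. [15] obtained sublinear sample sizes for learning the distribution of the coefficients. These results concern the observed features of one dataset. To our knowledge, it was not known whether joint and specific latent effects can be separated when $\theta\to0$.

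In this paper we show that they can, and we determine the optimal rates. The basis is a characterization of the information in the data (Theorems 2.1 and 2.2). Each walk from the outcome through the latent components and back defines a *path moment*, and each visit to a dataset multiplies the precision of that moment by the $\theta$ of the dataset. Up to constants, two models can be distinguished exactly when one of finitely many path moments differs by more than its standard error.

The estimators of the path moments adapt those of [14] to several datasets. The harder part is the converse, because the two models to be compared are both far from pure noise. We interpolate between them and expand in Hermite polynomials of the unobserved noise. Expansions in unobserved independent variables were used by Sohn and Wein [16] to bound low-degree estimators; our bound applies to all procedures. The passage from moments to parameters uses ideas from realization theory [17] and from moment comparison for mixtures [18].

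Section 2 formulates the model and proves the characterization. Section 3 gives the rates for two high-dimensional datasets, and Section 4 treats the design of the Down syndrome study. Section 5 discusses the results and their limits.

## 2. Methods

In PO2PLS, the row vectors $x$ and $y$, of dimensions $p$ and $q$, satisfy

$$
x=tW^\top+t_\perp W_\perp^\top+e,\qquad y=uC^\top+u_\perp C_\perp^\top+f,\qquad u=tB+h .
$$

The vectors $t,h$ (size $r$), $t_\perp$ (size $r_x$) and $u_\perp$ (size $r_y$) are independent, centred and normal, and $B$ is invertible. The noise vectors $e$ and $f$ have independent normal entries. We take their variances as known and scale them to one. Put $d_x=r+r_x$ and $d_y=r+r_y$.

We do not require the columns of $W$, or those of $C$, to be mutually orthogonal. For $r=1$ this is the model of [2]. For $r>1$ it is larger.

### 2.1 The model with omic-specific effects

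We let all components act on the outcome through the linear predictor

$$
\ell=ta^\top+hb^\top+t_\perp a_\perp^\top+u_\perp b_\perp^\top+g,\qquad \operatorname{Var}\ell=1 .
$$

The independent normal term $g$, possibly zero, represents unmeasured causes. The outcome $z$ is drawn from a fixed conditional distribution given $\ell$, with $\mathbb Ez^4<\infty$ and $\mathbb E[z\ell]\ne0$. We rescale $z$ so that $\mathbb E[z\ell]=1$. Normal, probit, logistic and Poisson outcomes are included. GLM-PO2PLS assumes $a_\perp=b_\perp=0$.

The explained variance is $R^2=J+J_x+J_y$, where

$$
J=\operatorname{Var}(ta^\top+hb^\top),\qquad J_x=\operatorname{Var}(t_\perp a_\perp^\top),\qquad J_y=\operatorname{Var}(u_\perp b_\perp^\top).
$$

The outcome is unrelated to the joint part exactly when $J=0$.

**Reparametrization.** Choosing an orthonormal basis of each loading space gives the case $K=2$ of the model

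$$
x_k=\sqrt{\lambda_k}\,s_kU_k^\top+e_k\quad(k=1,\dots,K),\qquad (\ell,s_1,\dots,s_K)\sim\mathcal N(0,\Sigma). \tag{1}
$$

Here $U_k$ is an unknown $p_k\times d_k$ matrix with orthonormal columns, $e_k$ is independent standard normal noise, and $\lambda_k$ is a given scale. We index the blocks of $\Sigma$ by $0,1,\dots,K$, or by $0,x,y$ when $K=2$. Let $\Sigma_{ss}$ be the covariance matrix of all $D=\sum_kd_k$ scores. We assume that its eigenvalues lie in $[1/\kappa,\kappa]$, where $\kappa$ is fixed and sufficiently large in terms of the $d_k$.

For use in Section 4, we allow $\ell$ to be a row vector of dimension $n$ with $\Sigma_{00}=I_n$. For the upper bounds we only use that $(z,s_1,\dots,s_K)$ is independent of the noise, that $\mathbb E\|z\|^4$ is bounded, and that $\mathbb E[z^\top s_k]=\Sigma_{0k}$. The last identity holds above because $\mathbb E[s_k\mid\ell]=\ell\Sigma_{0k}$.

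We observe $N$ independent subjects. We assume $p_k\ge N$, which can be arranged by appending noise features, and put

$$
\theta_k=\min\{1,\lambda_k\sqrt{N/p_k}\},\qquad \bar\theta=\max_k\theta_k .
$$

The constants $c,c_0,c_1,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $n$, the $d_k$, $\kappa$ and $\mathbb E\|z\|^4$. Throughout, $c_0$ is sufficiently small and $N$ exceeds a constant. Matrix norms are operator norms unless marked otherwise. Worst-case errors are taken over both $\Sigma$ and the $U_k$.

### 2.2 Identifiability from path moments

For a word $w=w_1\cdots w_j$ in the letters $1,\dots,K$, define

$$
m_w=\Sigma_{0w_1}\Sigma_{w_1w_2}\cdots\Sigma_{w_{j-1}w_j}\Sigma_{w_j0},\qquad \theta^w=\theta_{w_1}\cdots\theta_{w_j},\qquad |w|=j .
$$

Regard $\Sigma$ as a weighted graph, with the variances as loops. The path moment $m_w$ is the total weight of the walks that leave $\ell$, visit one score from each of the datasets $w_1,\dots,w_j$ in turn, and return to $\ell$.

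#### 2.2.1 Estimation

Put $\tilde x_k=x_k/\sqrt{\lambda_k}$, $\tilde x_0=z$ and $w_0=w_{j+1}=0$. Form $j+1$ disjoint groups of $\lfloor N/(j+1)\rfloor$ subjects. For $i=0,\dots,j$, let $\hat H_i$ be the average of $\tilde x_{w_i}^\top\tilde x_{w_{i+1}}$ over group $i$, with $I/\lambda_{w_i}$ subtracted if $w_i=w_{i+1}$. The estimator is

$$
\hat m_w=\hat H_0\hat H_1\cdots\hat H_j .
$$

It can be computed by matrix–vector products in $O(N\sum_kp_k)$ operations.

**Theorem 2.1.** *For words of bounded length,*

$$
\mathbb E\|\hat m_w-m_w\|^2\lesssim \frac1{N(\theta^w)^2}.
$$

*Proof.* Set $U_0=I$ and $\theta_0=1$. The matrices $\hat H_i$ are independent with means $H_i=U_{w_i}\Sigma_{w_iw_{i+1}}U_{w_{i+1}}^\top$, and $H_0\cdots H_j=m_w$. Define $|v|_0=\|v\|$ and $|v|_k^2=\|U_k^\top v\|^2+\|v\|^2/\lambda_k$. For all $k\ge0$ we have $\mathbb E(\tilde x_kv)^4\lesssim|v|_k^4$. For $k\ge1$ we have $1/\lambda_k\le1/\theta_k$ and

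$$
(\mathbb E|\tilde x_k^\top|_k^4)^{1/2}\lesssim1+1/\lambda_k+p_k/\lambda_k^2\lesssim N/\theta_k^2 .
$$

Separating mean and variance, and applying the Cauchy–Schwarz inequality to the variance, gives for fixed $v$

$$
\mathbb E|\hat H_iv|_{w_i}^2\lesssim\theta_{w_i}^{-2}|v|_{w_{i+1}}^2 .
$$

Fix unit vectors $v,\tilde v\in\mathbb R^n$. Let $v_i=\hat H_i\cdots\hat H_jv$, with $v_{j+1}=v$, and let $\tilde v_i^\top=\tilde v^\top H_0\cdots H_{i-1}$. Then $\mathbb E|v_i|_{w_i}^2\lesssim\prod_{l\ge i}\theta_{w_l}^{-2}$ and $|\tilde v_i|_{w_i}^2\lesssim\theta_{w_i}^{-2}$. Finally,

$$
\tilde v^\top(\hat m_w-m_w)v=\sum_{i=0}^j\tilde v_i^\top(\hat H_i-H_i)v_{i+1}.
$$

The $i$th term has second moment $\lesssim N^{-1}|\tilde v_i|_{w_i}^2\,\mathbb E|v_{i+1}|_{w_{i+1}}^2\lesssim N^{-1}(\theta^w)^{-2}$. ∎

#### 2.2.2 Models with similar path moments are indistinguishable

Let $L$, $S_k$, $E_k$ and $X_k$ be the matrices whose rows are the $N$ values of $\ell$, $s_k$, $e_k$ and $x_k$. Let $\mathbb P_\Sigma$ be the law of $(L,X_1,\dots,X_K)$ when the $U_k$ are independent and uniformly distributed. This experiment reveals $\ell$ itself, so its lower bounds apply to every type of outcome. Primes refer to a second parameter $\Sigma'$. With $j_0=2^{2(n+D)}$, define

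$$
\Delta(\Sigma,\Sigma')=\sqrt N\max_{1\le|w|\le j_0}\theta^w\|m_w-m'_w\| .
$$

**Theorem 2.2.** *If $\bar\theta\le c_0$, the total variation distance satisfies*

$$
\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_{\Sigma'})\lesssim\Delta(\Sigma,\Sigma')+\bar\theta+N^{-1}.
$$

*Proof.* **Step 1: normal loadings.** Let $V_k$ have independent standard normal entries. We show that replacing $U_k$ by $V_k/\sqrt{p_k}$ changes $\mathbb P_\Sigma$ by $\lesssim\bar\theta+N^{-1}$.

Given $L$ and the scores, the datasets are independent, so we treat one and drop $k$. Write $\sqrt\lambda S=OH^\top$, where $O$ is $N\times d$ with orthonormal columns. Only $Y=X^\top O$ depends on the loadings. Under both laws $Y$ is invariant under rotations of $\mathbb R^p$, so it suffices to compare the laws of $Y^\top Y$. This matrix is distributed as

$$
(RH+G)^\top(RH+G)+\mathcal W .
$$

Here $G$ is a $d\times d$ standard normal matrix, $\mathcal W$ is an independent Wishart matrix with $p-d$ degrees of freedom, and $R$ is either $I$ or $(V^\top V/p)^{1/2}$.

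The gradient of the Wishart log density is $\{(p-2d-1)\mathcal W^{-1}-I\}/2$. By the inverse Wishart moment formulas, its second moment is $\lesssim1/p$. Shifting $\mathcal W$ by a symmetric matrix therefore changes its law by at most a constant times $p^{-1/2}$ times the norm of the shift. Also $\|R-I\|\le\|R^2-I\|$ and $\mathbb E\|R^2-I\|\lesssim p^{-1/2}$. The distance is thus $\lesssim(1+\mathbb E\|H\|^2)/p\lesssim(1+\lambda N)/p\le N^{-1}+\theta$.

**Step 2: components unrelated to the outcome are invisible.** Let $\Xi=(\Xi_1,\dots,\Xi_K)$ have independent centred normal rows with a common bounded covariance matrix. We show that the joint law of

$$
\sqrt{\lambda_k/p_k}\;\Xi_kV_k^\top+E_k\qquad(k=1,\dots,K)
$$

is within $\lesssim\bar\theta+N^{-1}$ of the law of $(E_k)_k$. This is a standard second moment calculation; compare [19].

Condition on $\|\Xi\|_F^2\le c_1N$, which fails with probability at most $e^{-N}$ for large $c_1$. Let $\Xi^*$ be an independent conditioned copy, and put $G_k=\Xi_k^\top\Xi_k^*$. Integrating the product of the two normal likelihood ratios gives

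$$
1+\chi^2=\mathbb E\prod_k\det\{I-(\lambda_k/p_k)^2G_kG_k^\top\}^{-p_k/2}\le\mathbb E\exp\{\bar\theta^2\|\Xi^\top\Xi^*\|_F^2/N\},
$$

where we used $(\lambda_k/p_k)\|G_k\|\le c_1\bar\theta\le1/2$. Given $\Xi$, and before conditioning $\Xi^*$, the variable $\|\Xi^\top\Xi^*\|_F^2/N$ is a nonnegative Gaussian quadratic form with bounded mean. Hence $\chi^2\lesssim\bar\theta^2$, which proves the claim.

**Step 3: a bound on derivatives.** Let $F$ be a measurable function of $(X_k)_k$ with values in $[0,1]$. Put $\Psi(Y)=\mathbb EF(Y+E)$, where $Y=(Y_k)_k$ and $E=(E_k)_k$. Let $\partial_k$ be the $N\times p_k$ matrix of partial derivatives with respect to $Y_k$, and set

$$
\nabla_k=(\lambda_k/p_k)\,\partial_k\partial_k^\top,\qquad\nabla_w=\nabla_{w_1}\cdots\nabla_{w_j}.
$$

Each $\nabla_k$ is a symmetric $N\times N$ matrix whose entries are commuting differential operators. We claim that, for $v,\tilde v\in\mathbb R^N$ and $1\le j=|w|\le N$,

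$$
\sup_Y|(\tilde v^\top\nabla_wv)\Psi(Y)|\le c_2^{\,j}\,\theta^w\|v\|\|\tilde v\|/\sqrt N. \tag{2}
$$

Let $P=\sum_\alpha P_\alpha Y^\alpha$ be a real polynomial. Gaussian integration by parts writes $P(\partial)\Psi$ as the expectation of $F(Y+E)$ times the corresponding combination of Hermite polynomials in $E$. By their orthogonality,

$$
|P(\partial)\Psi|^2\le\sum_\alpha\alpha!\,P_\alpha^2=\mathbb E|P(Z)|^2,
$$

where $Z$ has independent standard complex normal entries. If $P$ is homogeneous of degree $2j$, the same identity gives $\mathbb E\|\operatorname{grad}P(Z)\|_F^2=2j\,\mathbb E|P(Z)|^2$.

Take $P(Z)=\tilde v^\top(Z_{w_1}Z_{w_1}^\top)\cdots(Z_{w_j}Z_{w_j}^\top)v$, without complex conjugation. Its gradient is a sum of $2j$ rank-one terms. Each has Frobenius norm at most

$$
\|v\|\|\tilde v\|\,\|Z_{w_i}\|\prod_{l\ne i}\|Z_{w_l}Z_{w_l}^\top\|
$$

for some $i$.

The singular values of a real $N\times p$ standard normal matrix $G$ lie within $\sqrt N+\tau$ of $\sqrt p$, except with probability $2e^{-\tau^2/2}$ [20]. For $j\le N\le p$, the $L^{2j}$ norms of $\|G\|$ and $\|GG^\top-pI\|$ are therefore $\lesssim\sqrt p$ and $\lesssim\sqrt{Np}$. The real and imaginary parts of $2Z_kZ_k^\top$ are each distributed as a difference of two independent copies of $GG^\top$. Thus the same two bounds hold for $\|Z_k\|$ and $\|Z_kZ_k^\top\|$. Hölder's inequality and $(\lambda_k/p_k)\sqrt{Np_k}=\theta_k$ now give (2).

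**Step 4: interpolation.** Write $S_k=L\Sigma_{0k}+\Xi_k$. The matrix $\Xi$ is independent of $L$, and its rows have covariance blocks $\Gamma_{kl}=\Sigma_{kl}-\Sigma_{k0}\Sigma_{0l}$. Define $\Xi'$ in the same way, independently. For $0\le\omega\le\pi/2$, consider the model with normal loadings and $2d_k$ scores

$$
\bar S_k=(\cos\omega\;L\Sigma_{0k}+\Xi_k,\ \ \sin\omega\;L\Sigma'_{0k}+\Xi'_k)=L\bar A_k+\bar\Xi_k .
$$

The covariance blocks of $\bar\Xi$ are $\bar\Gamma_{kl}=\operatorname{diag}(\Gamma_{kl},\Gamma'_{kl})$. At either endpoint, half of the scores are independent of everything else. By Steps 1 and 2, the endpoint laws are within $\lesssim\bar\theta+N^{-1}$ of $\mathbb P_\Sigma$ and $\mathbb P_{\Sigma'}$.

Put $\tilde m_w=\Sigma_{0w_1}\Gamma_{w_1w_2}\cdots\Gamma_{w_{j-1}w_j}\Sigma_{w_j0}$. The block structure gives

$$
\bar A_{w_1}\bar\Gamma_{w_1w_2}\cdots\bar\Gamma_{w_{j-1}w_j}\bar A_{w_j}^\top=\cos^2\omega\;\tilde m_w+\sin^2\omega\;\tilde m'_w. \tag{3}
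$$

Condition on $L$, and let $F$ be any test, which may depend on $L$. Its expectation is $\mathbb E\Psi(Y)$, with $Y_k=\sqrt{\lambda_k/p_k}\,\bar S_kV_k^\top$. Integration by parts in $V_k$ gives

$$
\frac{\partial}{\partial\bar S_k}\mathbb E_V\Psi(Y)=\mathbb E_V[(\nabla_k\bar S_k)\Psi(Y)]. \tag{4}
$$

Here and below the operators act on $\Psi$ only. The same formula holds for every derivative of $\Psi$, and all these derivatives are bounded. Define

$$
G_w=\frac{d\bar A_{w_1}}{d\omega}\bar\Gamma_{w_1w_2}\cdots\bar\Gamma_{w_{j-1}w_j},\qquad
\rho_w=\mathbb E\big[\operatorname{tr}(G_w^\top L^\top\nabla_w\bar S_{w_j})\Psi\big].
$$

By (4), $d\,\mathbb E\Psi/d\omega=\sum_k\rho_k$. Substitute $\bar S_{w_j}=L\bar A_{w_j}+\bar\Xi_{w_j}$ in $\rho_w$. Integration by parts in $\bar\Xi$, together with (4), replaces $\bar\Xi_{w_j}$ by $\sum_l\nabla_l\bar S_l\bar\Gamma_{lw_j}$. Hence

$$
\rho_w=\mathbb E\big[\operatorname{tr}\{(G_w\bar A_{w_j}^\top)^\top L^\top\nabla_wL\}\Psi\big]+\sum_l\rho_{wl}.
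$$

We iterate this identity up to length $N$. Reversing $w$ transposes $L^\top\nabla_wL$. Pairing each word with its reversal therefore produces the derivative of (3):

$$
\frac{d\,\mathbb E\Psi}{d\omega}=\frac{\sin2\omega}2\sum_{1\le|w|<N}\mathbb E\big[\operatorname{tr}\{(\tilde m'_w-\tilde m_w)^\top L^\top\nabla_wL\}\Psi\big]+\sum_{|w|=N}\rho_w .
$$

Apply (2) to the columns of $L$ and $\bar S$, whose expected squared norms are $\lesssim N$. After averaging over $L$, the last sum is at most $\sqrt N(c_3\bar\theta)^N\lesssim\bar\theta$ in absolute value. Integrating over $\omega$ gives

$$
\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_{\Sigma'})\lesssim\sqrt N\,\|\tilde m-\tilde m'\|_*+\bar\theta+N^{-1},\qquad\|m\|_*=\sum_{|w|\ge1}c_3^{|w|}\theta^w\|m_w\|, \tag{5}
$$

with $c_3\ge1$ independent of $c_0$.

**Step 5: reduction to finitely many moments.** Expanding each $\Gamma_{kl}$ shows that $\tilde m_w=\sum(-1)^{i-1}m_{v_1}\cdots m_{v_i}$, summed over all splittings $w=v_1\cdots v_i$ into nonempty words. Thus the $\tilde m_w$ are the Boolean cumulants of the $m_w$ [21]. The norm $\|\cdot\|_*$ is submultiplicative under concatenation, and $\|m\|_*,\|m'\|_*\le1/2$ for small $c_0$. Therefore

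$$
\|\tilde m-\tilde m'\|_*\le\sum_{i\ge1}i\,2^{1-i}\|m-m'\|_*=4\|m-m'\|_* .
$$

We now use the Nagata–Higman theorem [22]: if every element of a real associative algebra has zero $\nu$th power, then every product of $2^\nu$ elements is zero.

Take $\nu=2(n+D)$, and let $Y_1,\dots,Y_K$ now be $\nu\times\nu$ matrices of indeterminates. Consider the algebra of combinations of the products $Y_v$, including the empty product, with coefficients polynomial in the indeterminates. The combinations whose coefficients have no constant term form an ideal. By the Cayley–Hamilton theorem, the $\nu$th power of any real combination of nonempty products lies in this ideal. Hence $Y_w$ lies in it whenever $|w|=j_0$. Taking homogeneous parts,

$$
Y_w=\sum_{|v|<j_0}\pi_{w,v}(Y)\,Y_v, \tag{6}
$$

where $\pi_{w,v}$ is a homogeneous polynomial of degree $j_0-|v|$.

Substitute $Y_k=\theta_k\operatorname{diag}(\Sigma^{1/2}\Pi_k\Sigma^{1/2},\Sigma'^{1/2}\Pi_k\Sigma'^{1/2})$, where $\Pi_k$ projects on the coordinates of block $k$. Then $\theta^w(m_w-m'_w)$ is a fixed linear function of $Y_w$. This function vanishes at the identity, because $\Sigma_{00}=\Sigma'_{00}$.

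Let $\epsilon_j=\max_{|w|=j}\theta^w\|m_w-m'_w\|$ and $\epsilon_0=0$. Applying (6) to the first $j_0$ letters of a word gives $\epsilon_j\lesssim\sum_{i=1}^{j_0}\bar\theta^i\epsilon_{j-i}$, uniformly in $j\ge j_0$. For small $c_0$, the terms with $j\ge j_0$ thus contribute at most half of the convergent series $\sum_j(Kc_3)^j\epsilon_j$. It follows that $\|m-m'\|_*\lesssim\max_{j<j_0}\epsilon_j$, and (5) completes the proof. ∎

Steps 1 and 2 also show that the omic data without the outcome are within $\lesssim\bar\theta+N^{-1}$ of pure noise.

#### 2.2.3 Statistical inference

For a compact parameter set, let $\hat\Sigma$ minimize

$$
\mathcal D(\Sigma)=\sqrt N\max_{1\le|w|\le j_0}\theta^w\|\hat m_w-m_w(\Sigma)\| .
$$

To test a null hypothesis, reject when the infimum of $\mathcal D$ over the null set exceeds a large constant. The *separation rate* of a testing problem is the infimum of the effect sizes for which some test has worst-case error probabilities summing to at most $1/4$.

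**Corollary 2.3.** *At the true parameter, $\mathbb E\mathcal D(\Sigma)\lesssim1$ and $\mathbb E\Delta(\hat\Sigma,\Sigma)\lesssim1$. The test has error sum at most $1/4$ against all alternatives whose $\Delta$-distance from the null set exceeds a large constant. Conversely, if $\bar\theta\le c_0$ and $\Delta(\Sigma,\Sigma')\le c_0$, every test of $\Sigma$ against $\Sigma'$ has worst-case error sum at least $1/2$.*

*Proof.* The positive statements follow from Theorem 2.1, the triangle inequality and Markov's inequality. For the converse, Theorem 2.2 gives $\operatorname{TV}\le1/2$. Worst-case errors over the loadings dominate average errors, and $z$ can be generated from $\ell$. ∎

Under the conditions of the converse, Le Cam's two-point argument shows that the minimax absolute error for any functional $\psi$ is $\gtrsim|\psi(\Sigma)-\psi(\Sigma')|$. Optimal testing and estimation are therefore reduced to comparing a functional with $\Delta$, which is a deterministic problem of fixed dimension.

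### 2.3 Explained variance with any number of datasets

Let $n=1$, so that $R^2=\Sigma_{0s}\Sigma_{ss}^{-1}\Sigma_{s0}$.

**Theorem 2.4.** *If $\bar\theta\le c_0$, then*

$$
\inf_{\hat R^2}\sup\mathbb E|\hat R^2-R^2|\asymp\min\Big\{1,\ \frac1{\sqrt N\prod_k\theta_k^{2d_k}}\Big\}.
$$

*The upper bound holds for all $\bar\theta$.*

*Proof.* **Upper bound.** Let $P,Q,P',Q'$ be polynomials in $\zeta_1,\zeta_2,\dots$ with bounded coefficients and degree at most $\nu_k$ in $\zeta_k$. Suppose that $Q(0)=Q'(0)=1$. Denote the coefficient of $\zeta^\nu=\prod_k\zeta_k^{\nu_k}$ by the subscript "top", and suppose that $|Q_{\rm top}|,|Q'_{\rm top}|\gtrsim1$. Comparing coefficients of $\zeta^{2\nu}$ in $PQ'-P'Q=QQ'(P/Q-P'/Q')$ gives

$$
\Big|\frac{P_{\rm top}}{Q_{\rm top}}-\frac{P'_{\rm top}}{Q'_{\rm top}}\Big|\lesssim\max_{\alpha\le2\nu}\Big|[\zeta^\alpha]\Big(\frac PQ-\frac{P'}{Q'}\Big)\Big|, \tag{7}
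$$

where $[\zeta^\alpha]$ extracts a Taylor coefficient.

Take $Z=\operatorname{diag}(\zeta_kI_{d_k})$, $Q=\det(I-\Sigma_{ss}Z)$ and $P=\det\{I-(\Sigma_{ss}-\Sigma_{s0}\Sigma_{0s})Z\}$, with $\nu_k=d_k$. The determinant lemma gives $P/Q=1+\sum_w\zeta^wm_w$ and $P_{\rm top}/Q_{\rm top}=1-R^2$. Hence

$$
|R^2-R'^2|\lesssim\frac{\Delta(\Sigma,\Sigma')}{\sqrt N\prod_k\theta_k^{2d_k}},
$$

and Corollary 2.3 applies.

**Lower bound.** In this and all later examples, variances are one, edges have weight $\eta=1/10$, and other covariances are zero, unless stated otherwise. The matrices are diagonally dominant and so satisfy the eigenvalue condition. We repeatedly use that the inverse of a positive definite tridiagonal matrix with nonzero off-diagonal entries has no zero entry.

Arrange the $D$ scores in a path, and join $\ell$ to the first score with weight $\alpha\eta$, where $0<\alpha\le1$. Obtain $\Sigma'$ by raising the variance of the last score to two. Since $R^2=\alpha^2\eta^2(\Sigma_{ss}^{-1})_{11}$, the Sherman–Morrison formula gives $|R^2-R'^2|\asymp\alpha^2$.

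A walk that uses the altered loop visits every score at least twice. Hence $\Delta\lesssim\alpha^2\sqrt N\prod_k\theta_k^{2d_k}$. Take $\alpha^2$ to be a small multiple of the stated rate and apply Corollary 2.3. ∎

For one dataset with $d$ components of unit strength, the explained variance is thus estimable exactly when $p=o(N^{1+1/(2d)})$.

## 3. Two high-dimensional omic datasets

Fix $r,r_x,r_y\ge1$. Let $\mathcal S$ be the compact set of parameters in (1) for which $\Sigma_{xy}$ has rank $r$ and $r$th singular value at least $1/\kappa$. By canonical correlation analysis, each such parameter has the form of Section 2.1. We consider four problems on $\mathcal S$.

1. **Detection:** test $R^2=0$ against $R^2\ge\varepsilon$. If $a_\perp=b_\perp=0$, this is the problem addressed by the full test of [1].
2. **Orthogonal attribution:** test $J=0$ against $J\ge\varepsilon$, assuming $W^\top W_\perp=0$ and $C^\top C_\perp=0$.
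3. **Attribution:** test $J=0$ against $J\ge\varepsilon$ without that assumption.
4. **Estimation:** estimate $J$ under absolute error loss.

Specific effects are unrestricted in all four. Put $\theta_*=\min(\theta_x,\theta_y)$.

**Theorem 3.1.** *Let $\bar\theta\le c_0$. The separation rates in problems 1–3 and the minimax risk in problem 4 are of order*

$$
\min\{1,\ 1/(\sqrt N\,\vartheta)\},
$$

*with $\vartheta$ given in Table 1. The procedures of Section 2.2.3 attain these rates, and the upper bounds hold for all $\bar\theta$.*

**Table 1.** Optimal rates. The last column takes $p=q$ and $\lambda_x=\lambda_y=1$.

| Problem | $\vartheta$ | Rate tends to zero if and only if |
|---|---|---|
| Detection | $\theta_*$ | $p=o(N^2)$ |
| Orthogonal attribution | $\theta_*\theta_x\theta_y$ | $p=o(N^{4/3})$ |
| Attribution | $\theta_*\min(\theta_x^{2d_x-1},\theta_y^{2d_y-1})$ | $p=o(N^{1+1/(2\max(d_x,d_y))})$ |
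| Estimation | $\theta_x^{2d_x}\theta_y^{2d_y}$ | $p=o(N^{1+1/(2d_x+2d_y)})$ |

Sections 3.1 and 3.2 give the proof. In both we write $d=d_x$, $T=\Sigma_{xx}$, $\gamma=\Sigma_{x0}$ and $M=\Sigma_{xy}\Sigma_{yx}$.

### 3.1 Upper bounds

The joint components span the same space as the coordinates of $\mathbb E[s_y\mid s_x]$ and $\mathbb E[s_x\mid s_y]$. The covariance matrix of these coordinates has constant rank $2r$ on the compact set $\mathcal S$. Computing their covariances with $\ell$ gives

$$
J\asymp\|\Sigma_{yx}\Sigma_{xx}^{-1}\Sigma_{x0}\|^2+\|\Sigma_{xy}\Sigma_{yy}^{-1}\Sigma_{y0}\|^2. \tag{8}
$$

By Corollary 2.3, it suffices to show that the relevant functional differs by $\lesssim\Delta/(\sqrt N\vartheta)$ between $\Sigma$ and $\Sigma'$. In the testing problems we may assume that $\Sigma$ is a null parameter.

**Detection.** This follows from $R^2\asymp m_x+m_y$.

**Orthogonal attribution.** The condition $W^\top W_\perp=0$ says that $T$ leaves the range of $\Sigma_{xy}$ invariant. Then $\|\Sigma_{yx}T^{-1}\gamma\|^2\asymp\|\Sigma_{yx}\gamma\|^2=m_{xyx}$. By symmetry and (8), $J\asymp m_{xyx}+m_{yxy}$.

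**Attribution.** Suppose that $J(\Sigma)=0$. Let $\delta$ be the largest difference between $\Sigma$ and $\Sigma'$ in the moments

$$
m_{x^j}=\gamma^\top T^{j-1}\gamma\quad(1\le j\le2d),\qquad
m_{x^iyx^j}=\gamma^\top T^{i-1}MT^{j-1}\gamma\quad(i,j\ge1,\ i+j\le2d-1).
$$

We prove that

$$
\|\Sigma'_{yx}T'^{-1}\gamma'\|^2\lesssim\delta. \tag{9}
$$

Together with its mirror image and (8), this gives the required bound.

First,

$$
|\gamma^\top T^j\gamma-\gamma'^\top T'^j\gamma'|\lesssim\delta\qquad(-2\le j\le2d-1). \tag{10}
$$

For $j\ge0$ this holds by definition. The differences satisfy the linear recursion given by the product of the characteristic polynomials of $T$ and $T'$. This recursion has order $2d$, and its constant term is bounded away from zero. Running it backwards twice gives the remaining cases.

By the Cayley–Hamilton theorem, $T^{-1}=\pi(T)$ for a polynomial $\pi$ of degree $d-1$ with bounded coefficients and leading coefficient $\pm1/\det T$. By (10), $\|\pi(T')\gamma'-T'^{-1}\gamma'\|^2\lesssim\delta$.

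On polynomials of degree at most $d-1$, equipped with the Euclidean norm of their coefficients, define

$$
\mathcal G(\varphi,\psi)=\gamma^\top\varphi(T)M\psi(T)\gamma,
$$

and define $\mathcal G'$ similarly. Both forms are positive semidefinite with rank at most $r$. The null hypothesis gives $\mathcal G(\pi,\cdot)=0$. It remains to show that $\mathcal G'(\pi,\pi)\lesssim\delta$.

Let $\mathcal H$ be the space of polynomials of degree at most $d-2$. If $\varphi\in\mathcal H$, then $|(\mathcal G-\mathcal G')(\varphi,\psi)|\lesssim\delta\|\varphi\|\|\psi\|$. Let $\mu$ be the $r$th largest eigenvalue of $\mathcal G$ on $\mathcal H$, and let $c_4$ be large.

*Case $\mu>c_4\delta$.* The $r$th eigenvalue of $\mathcal G'$ on $\mathcal H$ is at least $\mu/2$. This restriction already has rank $r$, so its Schur complement in $\mathcal H\oplus\mathbb R\pi$ vanishes. The linear form $\mathcal G'(\pi,\cdot)$ has norm $\lesssim\delta$ on $\mathcal H$. Hence $\mathcal G'(\pi,\pi)\lesssim\delta^2/\mu\lesssim\delta$.

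*Case $\mu\le c_4\delta$.* Let $\sigma$ be the minimum of $\|\varphi(T)\gamma\|$ over polynomials of degree at most $d-1$ and norm one. If $\sigma>0$, the map $\varphi\mapsto\varphi(T)\gamma$ is bijective. On the $r$-dimensional preimage of the range of $M$, we then have $\mathcal G(\varphi,\varphi)\gtrsim\sigma^2\|\varphi\|^2$. Subtracting multiples of $\pi$ moves this space into $\mathcal H$, preserves $\mathcal G$, and increases norms by at most a constant factor. Thus $\sigma^2\lesssim\mu\lesssim\delta$, which also holds if $\sigma=0$.

Let $\varphi$ attain $\sigma$, with roots $\zeta_i$ and leading coefficient $\varphi_{\rm top}$. Let $\varphi_0$ be the real monic polynomial formed from the roots with $|\zeta_i|\le2\kappa$. For any other root and any $\zeta\in[1/\kappa,\kappa]$, we have $|\zeta-\zeta_i|\ge(1+|\zeta_i|)/3$. Also $1=\|\varphi\|\le|\varphi_{\rm top}|\prod_i(1+|\zeta_i|)$. Hence $|\varphi_0|\lesssim|\varphi|$ on this interval.

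Multiply $\varphi_0$ by a power of $\zeta$ to obtain a monic polynomial $\varphi_1$ of degree $d-1$. It has bounded coefficients and satisfies $\|\varphi_1(T)\gamma\|^2\lesssim\delta$. By (10), the same holds with primes. Write $\pi=\pi_0\pm\varphi_1/\det T$ with $\pi_0\in\mathcal H$. Then

$$
\mathcal G'(\pi,\pi)\lesssim\mathcal G'(\pi_0,\pi_0)+\delta\lesssim\mathcal G(\pi_0,\pi_0)+\delta\lesssim\mathcal G(\varphi_1,\varphi_1)+\delta\lesssim\delta .
$$

This proves (9).

**Estimation.** We have $J=R^2-J_x-J_y$, and $R^2$ was treated in Theorem 2.4. For $J_x$, apply (7) with $\nu=(d_x,r)$ to

$$
Q=\det\{I-\zeta_1(T+\zeta_2M)\},\qquad P=\det\{I-\zeta_1(T-\gamma\gamma^\top+\zeta_2M)\}.
$$

Let the columns of $O$ be an orthonormal basis of $\ker M$, so that $s_xO$ spans the $x$-specific components. Then $|Q_{\rm top}|$ equals $\det(O^\top TO)$ times the product of the nonzero eigenvalues of $M$, and

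$$
P_{\rm top}/Q_{\rm top}=1-\gamma^\top O(O^\top TO)^{-1}O^\top\gamma=1-J_x .
$$

Moreover, $P/Q=1+\zeta_1\gamma^\top\{I-\zeta_1(T+\zeta_2M)\}^{-1}\gamma$. Apart from the constant term, its coefficient of $\zeta_1^i\zeta_2^j$ is a sum of path moments with $i$ letters $x$ and $j$ letters $y$. Hence $|J_x-J_x'|\lesssim\Delta/(\sqrt N\theta_x^{2d_x}\theta_y^{2r})$, which suffices because $r\le d_y$. The argument for $J_y$ is symmetric.

### 3.2 Lower bounds

Each $\vartheta$ is a minimum of monomials in $\theta_x$ and $\theta_y$. For each monomial $\vartheta_1$, up to exchanging $x$ and $y$, we construct a pair in $\mathcal S$ with two properties. The functionals differ by $\asymp\alpha^2$, and $\Delta\lesssim\alpha^2\sqrt N\vartheta_1$. Taking $\alpha^2=c\min\{1,1/(\sqrt N\vartheta_1)\}$ in Corollary 2.3 then proves the bound.

We call the vertices for the scores $\mathsf x_i$ and $\mathsf y_i$. In every example $\Sigma_{y0}=0$, and $\ell$ has at most one edge, of weight $\alpha\eta$.

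**Detection and orthogonal attribution.** Join $\mathsf x_i$ to $\mathsf y_i$ for $i\le r$. Under the alternative, join $\ell$ to $\mathsf x_1$. For detection, the null has no edge at $\ell$, which gives $\vartheta_1=\theta_x$.

For orthogonal attribution, the null joins $\ell$ to the specific score $\mathsf x_d$. Moments without a letter $y$ then agree. Every other contributing walk has at least two letters $x$ and one letter $y$, so $\vartheta_1=\theta_x^2\theta_y$.

**Attribution.** Take the path $\ell,\mathsf x_1,\dots,\mathsf x_d$, and let $\beta$ be the first column of $T^{-1}$. For $i\le r$, join $\mathsf y_i$ to $\mathsf x_{d-i}$ and $\mathsf x_{d-i+1}$. Choose the two weights to form a vector of length $\eta$ orthogonal to $(\beta_{d-i},\beta_{d-i+1})$. Both weights are nonzero, so $\Sigma_{xy}$ has rank $r$. By (8), $J=0$. The last row of $T$ gives $\eta\beta_{d-1}+\beta_d=0$, so the weights at $\mathsf y_1$ are proportional to $(\eta,1)$.

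For the first alternative, raise the variance of $\mathsf x_d$ to two. Then $\eta\beta'_{d-1}+\beta'_d=-\beta'_d\ne0$, so $J'\asymp\alpha^2$. Every walk from $\ell$ to $\mathsf x_d$ visits all of $\mathsf x_1,\dots,\mathsf x_d$. A walk that uses the altered loop therefore has at least $2d$ letters $x$, and $\vartheta_1=\theta_x^{2d}$.

For the second alternative, double the weight between $\mathsf y_1$ and $\mathsf x_d$ instead. The rank is unchanged, and $\eta\beta_{d-1}+2\beta_d\ne0$ gives $J'\asymp\alpha^2$. A walk through this edge has at least $d$ letters $x$ on the side of $\mathsf x_d$, and at least $d-1$ on the side of $\mathsf y_1$. Thus $\vartheta_1=\theta_x^{2d-1}\theta_y$.

**Estimation.** Use the pair from Theorem 2.4, with the scores ordered along the path according to the word $x^{r_x}(xy)^ry^{r_y}$. The nonzero part of $\Sigma_{xy}$ is an invertible bidiagonal $r\times r$ matrix. Only $\Sigma_{yy}$ is altered, so $J_x=J_x'$. Also $J_y=J_y'=0$. Hence $|J-J'|=|R^2-R'^2|\asymp\alpha^2$, with $\vartheta_1=\theta_x^{2d_x}\theta_y^{2d_y}$. This completes the proof of Theorem 3.1. ∎

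## 4. Application to the design of the Down syndrome study

In the Down syndrome study the glycomic dataset is small. Its scores can then serve as additional endpoints for the walks. This changes the rates: their exponents no longer depend on the number of joint components.

### 4.1 Optimal rates when one dataset is small

Write $\theta=\theta_x$ and $\delta_j=1/(\sqrt N\theta^j)$.

**Theorem 4.1.** *Let $p\ge N$, $\theta\le c_0$, $q\le c_0N$ and $\lambda_y=1$. On $\mathcal S$, the minimax risk for estimating $J$ and the separation rate for attribution are of order*

$$
\min\{1,\ \delta_{2r_x+2}\}\qquad\text{and}\qquad\min\{1,\ \delta_{2r_x},\ \delta_{2r_x+1}^2\},
$$

*respectively. The lower bounds hold even if $s_y$ is observed. The lower bound for estimation also holds under the restriction $a_\perp=b_\perp=0$ of GLM-PO2PLS.*

*Proof.* **Reduction.** Compute the leading $d_y$ principal axes $\hat U$ of $y$ from half of the subjects. The population eigenvalue gap is at least $1/\kappa$. By the bound from [20] used above and the Davis–Kahan theorem, the singular values of $U_y^\top\hat U$ are at least $1/2$, except with probability $2e^{-cN}$.

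Replacing $s_y$ by $s_yU_y^\top\hat U$ preserves $J$ and at most quadruples $\kappa$. For the other half of the subjects, we may therefore assume that $y$ equals $s_y$ plus standard normal noise.

Let $A$ be the matrix with block rows $\Sigma_{0x}$ and $\Sigma_{yx}$, and put $\mu_j=AT^{j-1}A^\top$ for $j\ge0$. The proof of Theorem 2.1 does not use $\Sigma_{00}=I$. Applied with outcome $(z,y)$, it estimates $\mu_j$ at rate $\delta_j$ for $j\ge1$. Sample covariances estimate $\Sigma_{yy}$ and $\Sigma_{y0}$ at rate $\delta_0$.

We use the procedures of Section 2.2.3 with these statistics, for $j\le2r_x+2$, each divided by its rate. For two parameters, let $\epsilon_j$ be the largest of their differences in $\Sigma_{yy},\Sigma_{y0},\mu_1,\dots,\mu_j$. The upper bounds follow once we show that

$$
|J-J'|\lesssim\epsilon_{2r_x+2},\qquad\text{and}\qquad J'\lesssim\min(\epsilon_{2r_x},\epsilon_{2r_x+1}^2)\ \text{ if }J=0. \tag{11}
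$$

**A block recursion.** Suppose that $\mathcal J\subset\mathbb R^d$ has dimension $d-k$, and that each unit vector in $\mathcal J$ is a combination of the columns of $A^\top$ with bounded coefficients. Let $\Pi$ project on $\mathcal J^\perp$, and let $\chi$ be the characteristic polynomial of $\Pi T$ on $\mathcal J^\perp$. It has degree $k$, and $|\chi(0)|\gtrsim1$.

For a bounded vector $v$, induction gives

$$
(\Pi T)^i\Pi v-T^iv\in\mathcal J+T\mathcal J+\dots+T^i\mathcal J,
$$

with bounded summands. The last summand is absent if $v\perp\mathcal J$. Apply $\chi(\Pi T)\Pi v=0$ to each column $v$ of $T^{-1}A^\top$ and divide by $\chi(0)$. This yields

$$
T^{-1}A^\top=\sum_{i=0}^kT^iA^\top F_i
$$

with bounded matrices $F_i$. If a column $v$ is orthogonal to $\mathcal J$, the corresponding column of $F_k$ can be taken to be zero.

Suppose that the primed parameter also has such a subspace of dimension $d-k$. Then $\mu_j=\sum_i\mu_{j+i+1}F_i$ and $\mu'_j=\sum_lF_l'^\top\mu'_{j+l+1}$. With $D_j=\mu_j-\mu'_j$, it follows that

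$$
D_0=\sum_iD_{i+1}F_i+\sum_lF_l'^\top D_{l+1}-\sum_{i,l}F_l'^\top D_{i+l+2}F_i. \tag{12}
$$

Indeed, (12) holds separately with $\mu$ and with $\mu'$ in place of $D$. Hence $\|D_0\|\lesssim\epsilon_{2k+2}$. For a column with $v\perp\mathcal J$, the bound improves to $\epsilon_{2k+1}$.

**Upper bound for estimation.** Take $\mathcal J$ to be the range of $\Sigma_{xy}$, so that $k=r_x$. The joint space is spanned by $\tilde t=\mathbb E[s_y\mid s_x]$ and $\tilde u=\mathbb E[\tilde t\mid s_y]$. The covariance matrix of $(\ell,\tilde t,\tilde u)$ is polynomial in $\mu_0$, $\Sigma_{y0}$ and $\Sigma_{yy}^{-1}$. That of $(\tilde t,\tilde u)$ has constant rank $2r$.

The pseudoinverse is Lipschitz on compact sets of matrices of constant rank [23]. Thus $J$ is Lipschitz in $(\mu_0,\Sigma_{y0},\Sigma_{yy})$, which proves the first part of (11).

**Upper bound for attribution.** Let $J=0$. We bound the two terms of (8) at $\Sigma'$. The vector in the second term has norm comparable to that of $\Sigma'_{yx}\Sigma'_{xy}\Sigma_{yy}'^{-1}\Sigma'_{y0}$. Since $\Sigma_{yx}\Sigma_{xy}$ is a block of $\mu_1$, this term is $\lesssim\min(1,\epsilon_1^2)$, which is small enough.

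For the first term, put $\xi=\|\Sigma'_{yx}T'^{-1}\gamma'\|$. The null hypothesis gives $T^{-1}\gamma\perp\mathcal J$. The improved bound in (12) therefore gives $\xi\lesssim\epsilon_{2r_x+1}$.

It remains to show that $\xi^2\lesssim\epsilon$, where $\epsilon=\epsilon_{2r_x}$. Put $\alpha=\|\gamma\|$ and let $c_5$ be large. If $\alpha^2\le c_5\epsilon$, then $\xi^2\lesssim\|\gamma'\|^2\le\alpha^2+\epsilon\lesssim\epsilon$.

Otherwise, divide the first rows of $A$ and $A'$ by $\alpha$. The moments up to order $2r_x$ then differ by $\lesssim\epsilon/\alpha^2$. The unit vector $\gamma/\alpha$ is orthogonal to $\mathcal J$ in the inner product given by $T^{-1}$. Hence the rescaled $A$ has its $(r+1)$th singular value bounded below. Comparing first moments shows that the rescaled $A'$ is bounded and has the same property.

We may now use (12) with the leading right singular subspaces of dimension $r+1$, that is, with $k=r_x-1$. It gives $\xi/\alpha\lesssim\epsilon/\alpha^2$. Thus $\xi^2\lesssim\epsilon^2/\alpha^2\lesssim\epsilon$, and (11) is proved.

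**Lower bounds.** Take the path $\mathsf y_1,\mathsf x_1,\dots,\mathsf x_{r_x+1}$, and join $\mathsf y_i$ to $\mathsf x_{r_x+i}$ for $2\le i\le r$. Obtain $\Sigma'$ by adding $\tau\in(0,1]$ to the variance of $\mathsf x_{r_x+1}$. In both examples below, $(\ell,s_y)$ has identity covariance matrix. We apply Theorem 2.2 with $K=1$ and this vector in place of $\ell$. The observations $(z,y)$ can be generated from it.

For estimation, join $\ell$ to $\mathsf x_1$. Then $J_x=J_y=0$ under both parameters, and the Sherman–Morrison formula gives $|J-J'|\asymp\tau$. Walks through the altered loop have at least $2r_x+2$ letters, so $\Delta\lesssim\tau/\delta_{2r_x+2}$. Take $\tau=c\min(1,\delta_{2r_x+2})$.

For attribution, let $\beta$ and $\tilde\beta$ be columns $1$ and $r_x+1$ of $T^{-1}$. Join $\ell$ to $\mathsf x_1$ and $\mathsf x_2$, with a weight vector of length $\alpha\eta$ orthogonal to $(\beta_1,\beta_2)$. Then $J=0$. The first row of $T$ gives $\beta_1+\eta\beta_2=1$ and $\tilde\beta_1+\eta\tilde\beta_2=0$, with $\tilde\beta_1\ne0$. Thus $\gamma^\top\tilde\beta\ne0$, and the Sherman–Morrison formula gives $J'\asymp\alpha^2\tau^2$.

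A walk to the altered loop from $\ell$ has at least $r_x$ letters and carries a factor $\alpha$. A walk from $\mathsf y_1$ has at least $r_x+1$ letters. Hence

$$
\Delta\lesssim\tau(\alpha+\theta)^2/\delta_{2r_x}.
$$

If $\delta_{2r_x}\ge\theta^2$, take $\alpha^2=\min(1,\delta_{2r_x})$ and $\tau=c$. Otherwise take $\alpha=\theta$ and $\tau=c\,\delta_{2r_x}/\theta^2$, so that $J'\asymp\delta_{2r_x+1}^2$. In both cases $\Delta\le c_0$ for small $c$. ∎

### 4.2 Orders of magnitude

Gu et al. used one methylation-specific component. For $r_x=1$, Theorem 4.1 says that attribution requires $p=o(\lambda_x^2N^{3/2})$ and estimation requires $p=o(\lambda_x^2N^{5/4})$. Principal components require $p\lesssim\lambda_x^2N$.

At $N=85$ and $p=450{,}981$, these three boundaries correspond to $\lambda_x\approx24$, $42$ and $73$. The figures ignore constants and the family structure of the study, and they are not a reanalysis of its data.

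## 5. Discussion

We determined how well an outcome can be related to the joint part of two omic datasets when the latent components are too weak to be recovered. Detecting an association, attributing it to the joint part and estimating its size require different powers of the sample size. With one joint and one specific component per dataset, $p=q$ and unit strength, the limits on $p$ are $N^2$, $N^{5/4}$ and $N^{9/8}$. Between the first two limits, an association can be detected with power tending to one, yet no method can reliably decide whether it involves the joint part.

The results also bear on modelling choices. Allowing non-orthogonal joint and specific loadings lowers the attribution threshold from $N^{4/3}$ to one that approaches $N$ as components are added. In contrast, treating a binary outcome as continuous costs only a constant factor: our estimators use only covariances with $z$, while our lower bounds reveal $\ell$. This agrees with the observation in [1] that the two analyses gave similar results. The tests do not need the link either, since changing $\mathbb E[z\ell]$ rescales $\Sigma_{0s}$ and preserves the null hypotheses.

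The results have several limits. We assumed known numbers of components, independent subjects and white normal noise, and we did not optimize constants. The lower bounds use $\operatorname{Var}g>0$. For normal and probit outcomes this term merges with the usual residual, but for a logistic outcome it is an additional random effect. For $r>1$, the last two lower bounds in Table 1 use non-orthogonal columns of $W$ or $C$, so the constraints of [2] might permit faster rates. Finally, Theorems 3.1 and 4.1 show that the exponent for $x$ changes once the components of $y$ become recoverable. The exact location of this change remains open.
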